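# A Sharp Threshold for Outlier Removal in L1-Norm Super-Resolution with Random Translations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Super-resolution by L1-norm data fit removes outliers exactly when enough low resolution images are available. We determine how many are needed for two-dimensional sinc interpolation with known, independent, uniformly distributed translations, as the super-resolution factor $M$ tends to infinity. For every $K\ge1$ there is a threshold $N^*$, independent of the image size. With probability tending to one, $(1+\varepsilon)N^*$ images tolerate the corruption of any $K$ entire images, while $(1-\varepsilon)N^*$ images can be defeated by $K$ corrupted pixels. The threshold is given by a variational formula. It is equivalent to $2\pi M^2\log M/(\log\log M)^2$ for fixed $K$, and to a constant smaller than $0.59$ times $M^2K$ for $K\gg\log M$. The constant $2\pi$ comes from a sharp Remez inequality for functions with a square spectrum. We also give a sufficient condition, with an unspecified absolute constant, that holds for every $M\ge 2$ and allows rotations.

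**Keywords:** super-resolution, L1-norm, outliers, phase transition, Remez inequality

## 1 Introduction

### 1.1 Problem Statement and State of the Art

Super-resolution (SR) reconstructs a high resolution (HR) image of size $ML\times ML$ from $N$ low resolution (LR) images of size $L\times L$. An $L^1$ data fit is commonly used when the observations contain outliers [3]. The question studied here is how large $N$ must be for this fit to remove them exactly.

Traonmilin, Ladjal and Almansa [1], building on [4, 5], characterized exact removal by a non-concentration property of the acquisition operator $A$. They deduced that any $K$ corrupted pixels are removed if
$$N>C_1^{-1}M^2K\kappa^4,\qquad C_1^{-1}\approx14.9,\tag{1}$$
where $\kappa$ is the condition number of $A$. For entire corrupted images, their Proposition 1 gives a condition involving an inverse Gram matrix and constants that grow with $L$. Their later paper [2] studies the effect of a sparse regularization. Estimates for the random sampling of trigonometric polynomials [6] control $\kappa$ with about $M^2\log M$ random translations. Together with (1), they give a sufficient number of images of order $M^2(K+\log M)$ for $K$ pixels.

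For band-limited signals observed on a continuum, exact $L^1$ recovery goes back to Logan [8], and local density conditions on the outliers to Donoho and Logan [9]. The least measure carrying half the norm of a univariate trigonometric polynomial was found by Malykhin and Ryutin [10] for large degree, and by Areshidze [11] for every degree. With finitely many measurements, a sharp threshold is known for Gaussian matrices [12]. Sufficient sample sizes are known for Fourier measurements, mainly with randomly located outliers [13]. We know of no sharp threshold for random SR operators.

### 1.2 Contributions

For random translations and $M\to\infty$, we replace the conditions of [1] by one that is necessary and sufficient up to a factor $1+o(1)$, for all $K$ and $L$. The critical number of images is the same for $K$ pixels and for $K$ entire images. It satisfies
$$N^*\sim\frac{2\pi M^2\log M}{\log^2\big((\log M)/K\big)}\quad\text{if }K\ll\log M,\qquad N^*\sim\frac{M^2K}{\alpha_0}\quad\text{if }K\gg\log M,\tag{2}$$
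where $\alpha_0>1.7$ is an absolute constant. In the first regime, $N^*$ is of smaller order than $M^2\log M$. In the second, it is at least 25 times smaller than (1), even if $\kappa=1$, and it covers $KL^2$ outliers instead of $K$.

**Section 2** describes the model. In **Section 3**, we show that a failure of non-concentration can always be detected locally. We then measure the cost of such a failure with a sharp two-dimensional Remez inequality. **Section 4** proves the threshold (Theorem 2) and a non-asymptotic bound that allows rotations (Theorem 3).

Several tools are borrowed. Holes were identified as an obstruction to random sampling in [7]. Balancing a large deviation rate against the number of locations is the principle of the Erdős–Rényi law [17], and our conditioning argument is Csiszár's [16]. The Remez inequality combines the univariate theorem of Tikhonov and Yuditskii [14] with a subharmonic version of an estimate for comb mappings [15, (2.10)]. Earlier multivariate Remez inequalities are in [19].

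## 2 Super-Resolution Model

### 2.1 Low Resolution Images

The unit of length is the HR pixel, and $M\ge2$. We identify an HR image with its sinc interpolant $u$, a real trigonometric polynomial of period $ML$ in each variable with spectrum in $[-\pi,\pi]^2$. These interpolants form a space of dimension $(ML)^2$. It contains every such polynomial whose spectrum lies in $(-\pi,\pi)^2$. We use nothing else, so the convention at the Nyquist frequency is irrelevant.

The operator $A$ is defined by
$$(Au)_{i,k}=u(t_i+MO_ik),\qquad 1\le i\le N,\quad k\in\{0,\dots,L-1\}^2 .$$
The motions are known, and follow one of two models.

- **Random translations:** $O_i$ is the identity, and the $t_i$ are independent and uniform in $[0,M)^2$.
- **Rigid motions:** the $O_i$ are arbitrary fixed rotations, and the $t_i$ are independent and uniform in $[0,ML)^2$.

Let $X_i$ be the set of sampling points of image $i$, extended by $ML\mathbb Z^2$-periodicity, and let $X$ be the union of the $X_i$. Points are counted with multiplicity. In both models, $X$ has constant mean density
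$$\lambda=N/M^2 .$$
For translations, $X_i=t_i+M\mathbb Z^2$ does not depend on $L$.

### 2.2 Variational Formulation

A support $T$ is a set of samples, which we identify with a periodic subset of $X$. We write $n.T$ for the vector equal to $n$ on $T$ and to zero elsewhere. Following [1], $A$ is *$\mathcal T$-forgiving* if $u_0$ is the unique minimizer of $\|Au-(Au_0+n.T)\|_1$ for all $u_0$, $n$ and $T\in\mathcal T$. By [1, Theorem 1], this is equivalent to
$$\|(Au).T\|_1<\|(Au).T^c\|_1\qquad\text{for all }u\ne0,\ T\in\mathcal T.\tag{3}$$
That theorem assumes $A$ injective. Otherwise both properties fail.

We say that $A$ is *$K$-forgiving* when $\mathcal T$ consists of the supports with at most $K$ samples. We also let $\mathcal T(K,m)$ be the family of supports with at most $K$ points in each square $z+[-m/2,m/2)^2$, $z\in\mathbb Z^2$. For translations, $\mathcal T(K,M)$ contains every support included in $K$ images. It also allows the corrupted images to change from one part of the scene to another.

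## 3 Non-Concentration of Band-Limited Functions

### 3.1 Definitions

Put $S=[-1/2,1/2)^2$. Let $B_\sigma$ be the space of real bounded functions on $\mathbb R^2$ with spectrum in $[-\sigma,\sigma]^2$. Its elements are entire and satisfy the classical inequalities
$$|f(\zeta)|\le\|f\|_\infty e^{\sigma(|\operatorname{Im}\zeta_1|+|\operatorname{Im}\zeta_2|)},\qquad\|f\|_\infty\le(\sigma/\pi)^2\|f\|_1.\tag{4}$$

Let $h(t)=t\log t-t+1$, and set $H(\nu)=\int_{\mathbb R^2}h(\nu(x))\,dx$ for $\nu\ge0$. We will use Young's inequality
$$yt\le h(t)+e^y-1\qquad(t\ge0,\ y\in\mathbb R).\tag{5}$$
In particular, $t\le h(t)+2$.

**Definition 1. Rate Function.** *A triple $(f,p,q)$, with $f\in B_\pi\cap L^1$ and $p,q\ge0$ measurable, is $\alpha$-admissible if*
$$\int p\le\alpha\qquad\text{and}\qquad\int|f|p>\int|f|q .$$
*For $\alpha>0$, $J(\alpha)$ is the infimum of $H(p+q)$ over these triples.*

Here $\lambda p$ and $\lambda q$ represent local densities of corrupted and clean samples.

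**Definition 2. Critical Area.** *The constant $\alpha_0$ is the infimum of the areas $|E|$ such that $\int_E|f|>\frac12\|f\|_1$ for some $f\in B_\pi\cap L^1$.*

*Remark 1.* Call *test function* a real Schwartz function with spectrum in $(-\pi,\pi)^2$. In an admissible triple with $H(p+q)<\infty$, we may replace $f$ by a test function. Indeed, take a test function $\chi$ with $\chi(0)=1$. For $n\ge3$, the functions $f_n(x)=f((1-2/n)x)\chi(x/n)$ are test functions. They tend to $f$ in $L^1$, hence uniformly by (4). Since $p+q\le h(p+q)+2$, we get $\int|f_n-f|(p+q)\to0$.

For each $\eta\in(0,\pi)$, fix a Schwartz function $v\ge0$ with spectrum in $[-\eta/2,\eta/2]^2$ and $v\ge1$ on $S$. A multiple of the square of a dilated test function will do. Put
$$G=\{g\in B_{\pi+\eta}:|g|\le v\},\qquad c_\eta=(4\|v\|_1)^{-1},\qquad\omega(x)=(1+|x|)^{-3}.$$

### 3.2 A Local Form of the Non-Concentration Property

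The following result reduces (3) to the class $G$, which depends on neither $M$ nor $L$.

**Proposition 1.** *Suppose that the inequality in (3) fails for some $u\ne0$ and some support $T$. Then, for every $\beta>0$, there are $z\in\mathbb Z^2$ and $g\in G$ such that*
$$\sum_{x\in T}|g(x-z)|-\sum_{x\in X\setminus T}|g(x-z)|+\beta\int_S|g|\ \ge\ c_\eta\beta.\tag{6}$$

*Proof.* Write $D(f)=\sum_T|f|-\sum_{X\setminus T}|f|$ and $U=\int_{[0,ML)^2}|u|$. Let $v_z=v(\cdot-z)$ and $m_z=\|uv_z\|_\infty$, which is positive by analyticity. Poisson summation gives
$$\sum_{z\in\mathbb Z^2}v_z=\|v\|_1,\qquad\sum_{z\in\mathbb Z^2}v_z^2=\|v\|_2^2 .$$
Now let $z$ run over $\{0,\dots,ML-1\}^2$. By periodicity,
$$\sum_zD(uv_z^2)=\|v\|_2^2\big(\|(Au).T\|_1-\|(Au).T^c\|_1\big)\ge0 .$$
Using $v\ge1$ on $S$ and (4), we also have
$$\sum_z\int_{z+S}|u|v_z^2\ge U,\qquad\sum_zm_z\le4\sum_z\|uv_z\|_1=U/c_\eta .$$
Hence some $z$ satisfies $D(uv_z^2)+\beta\int_{z+S}|u|v_z^2\ge c_\eta\beta m_z$. The function $g=u(\cdot+z)v^2/m_z$ belongs to $G$ and satisfies (6). $\square$

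**Lemma 1.** *For $0<\tau\le1$, there is a set $G_\tau\subset G$ with $\log\#G_\tau\le C_\eta\tau^{-1/4}$ such that every $g\in G$ satisfies $|g-g'|\le\tau\omega$ for some $g'\in G_\tau$.*

*Proof.* Constants here depend only on $\eta$. Let $R=C\tau^{-1/12}$ with $C$ large. Outside $[-R,R]^2$ we have $2v\le\tau\omega$.

Expand $g(Ry)=\sum a_{jk}y_1^jy_2^k$. Cauchy's estimate and (4) give $|a_{jk}|\le\|v\|_\infty e^{8\pi R}2^{-j-k}$. For a suitable $C'$, the terms with $j+k>C'R$ therefore sum to at most $e^{-R}$ on $[-1,1]^2$.

Round the other $O(R^2)$ coefficients to multiples of $e^{-R}$. There are $e^{O(R^3)}$ possible outcomes. Two functions with the same outcome differ on $[-R,R]^2$ by $O(R^2e^{-R})$, which is at most $\tau\omega$ there if $C$ is large. Keep one element of $G$ for each outcome that occurs. $\square$

### 3.3 A Sharp Remez Inequality

**Theorem 1.** *Let $f\in B_\sigma$ and $a,b>0$, with $\|f\|_\infty\ge b\cosh a$. Then*
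$$|\{|f|>b\}|\ge\pi a^2/\sigma^2 .$$
*Equality holds for $f(x)=b\cos\sqrt{\sigma^2|x|^2-a^2}$.*

The spectrum of this extremal function lies in the disc of radius $\sigma$. Thus the corners of the square do not improve the concentration.

*Proof.* By scaling, translation and a limit in $a$, we may assume $b=1$ and $|f(0)|=\cosh a$.

*Vertical sections.* We use [14, Theorem 1.1]: a $2\pi$-periodic trigonometric polynomial of degree at most $n$, bounded by 1 outside a subset of a period of measure at most $s\in(0,2\pi)$, is bounded everywhere by $\mathfrak T_{2n}(\sec(s/4))$. Here $\mathfrak T_{2n}$ is the Chebyshev polynomial.

Let $\varphi$ be bounded on $\mathbb R$ with spectrum in $[-\sigma,\sigma]$, and let $E=\{|\varphi|>1\}$. We claim that
$$|\varphi(0)|\le\cosh(\sigma|E|/2).\tag{7}$$
We may assume $0<|E|<\infty$. For $P>|E|$, consider the Levitan polynomial
$$\varphi_P(y)=\sum_{k\in\mathbb Z}\varphi(y+kP)\operatorname{sinc}^2(y/P+k),\qquad\operatorname{sinc}t=\frac{\sin\pi t}{\pi t}.$$
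It has period $P$ and degree at most $n=\lfloor\sigma P/2\pi\rfloor+1$, and $\varphi_P(0)=\varphi(0)$. The weights sum to 1, so $|\varphi_P|\le1$ outside $E+P\mathbb Z$. Hence $|\varphi(0)|\le\mathfrak T_{2n}(\sec(\pi|E|/2P))$. Letting $P\to\infty$ proves (7).

Let $\Gamma(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$, extended by zero on $[-1,1]$. The function $V(\zeta)=\Gamma(f(\zeta,0))$ is continuous and subharmonic on $\mathbb C$. Moreover, $V(0)=a$ and $V(\zeta)\le C+\sigma|\operatorname{Im}\zeta|$. Since $f$ is real on $\mathbb R^2$, applying (7) to each $f(x,\cdot)$ gives
$$|\{|f|>1\}|\ge\frac2\sigma\int_{\mathbb R}V(x)\,dx.\tag{8}$$

*The horizontal axis.* Fix $t>0$. On the plane slit along $(-\infty,-t]\cup[t,\infty)$, the function
$$V(\zeta)-\sigma\operatorname{Re}\sqrt{t^2-\zeta^2}$$
is subharmonic. It is bounded above, because
$$2\big(\operatorname{Re}\sqrt{t^2-\zeta^2}\big)^2=|t^2-\zeta^2|+t^2-\operatorname{Re}\zeta^2\ge2(\operatorname{Im}\zeta)^2 .$$
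Its boundary values on the slits are those of $V$. Compose it with the conformal map $w\mapsto2tw/(1+w^2)$ from the unit disc onto the slit plane. The sub-mean inequality and Fatou's lemma yield
$$a-\sigma t\le\frac1{2\pi}\int_0^{2\pi}V(t/\cos\theta)\,d\theta .$$
We integrate over $0<t<a/\sigma$ and use $V\ge0$:
$$\frac{a^2}{2\sigma}\le\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^\infty V(t/\cos\theta)\,dt\,d\theta=\frac1\pi\int_{\mathbb R}V .$$
With (8), this proves the inequality.

*Equality.* The function $\cos\sqrt{\sigma^2(\zeta_1^2+\zeta_2^2)-a^2}$ is entire and bounded by $e^{a+\sigma|\operatorname{Im}\zeta|}$. By the Paley–Wiener theorem, its spectrum lies in the disc of radius $\sigma$. It equals $\cosh a$ at the origin, and on $\mathbb R^2$ its modulus exceeds 1 exactly when $|x|<a/\sigma$. $\square$

We will need a decaying version of the extremal function. For $0<\alpha\le1$, set
$$r_\alpha=1+\frac1{\pi-\eta}\log\frac{4\|v\|_1+2}\alpha,\qquad f_\alpha(x)=v(x)\cos\Big((\pi-\eta)\sqrt{|x|^2-r_\alpha^2}\Big).$$
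This is a test function. On $S$, the cosine is at least $\frac12e^{(\pi-\eta)(r_\alpha-1)}$. Therefore
$$\alpha f_\alpha\ge2\|v\|_1+1\ \text{ on }S,\qquad|f_\alpha(x)|\le v(x)\ \text{ for }|x|\ge r_\alpha.\tag{9}$$

### 3.4 Behavior of the Rate Function

**Proposition 2.** *The function $J$ is finite and nonincreasing, and $1.7<\alpha_0<\infty$. Moreover:*

1. *$J(\alpha)\sim\pi^{-1}\log^2(1/\alpha)$ as $\alpha\to0$.*
2. *$J(\alpha)>0$ for $\alpha<\alpha_0$, and $J(\alpha)=0$ for $\alpha>\alpha_0$.*

*Proof.* Monotonicity and $\alpha_0<\infty$ are clear. Hörmander and Bernhardsson [18] proved $\|\varphi\|_\infty\le0.541\|\varphi\|_1$ for integrable $\varphi$ on $\mathbb R$ with spectrum in $[-\pi,\pi]$. Applying this in each variable gives $\alpha_0\ge1/(2\cdot0.541^2)>1.7$.

*Item 1.* By (9), the triple $(f_\alpha,\alpha\mathbf 1_S,\mathbf 1_{|x|>r_\alpha})$ is $\alpha$-admissible. As $h\le1$ on $[0,1]$, we get $J(\alpha)\le\pi r_\alpha^2$. This proves finiteness. Since $\eta$ is arbitrary, it also proves the asymptotic upper bound.

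Conversely, take an $\alpha$-admissible triple with $\alpha<1$ and $\|f\|_\infty=1$. Put $a=\log(1/\alpha)$ and $E=\{|f|>\alpha\}$. Theorem 1 gives $|E|\ge a^2/\pi$. Also $\alpha\int_Eq\le\int|f|q<\alpha$, so $\int_E(p+q)\le2$. By (5) with $y=-a$,
$$H(p+q)\ge(1-\alpha)|E|-2a\ge(1-\alpha)a^2/\pi-2a .$$

*Item 2.* For $\alpha>\alpha_0$, take $p=\mathbf 1_E$ and $q=1-p$, with $E$ as in Definition 2.

Let $\alpha<\alpha_0$, and take an $\alpha$-admissible triple with $\|f\|_1=1$. Then $\|f\|_\infty\le1$. Let $f^*$ be the decreasing rearrangement of $|f|$, which is positive by analyticity. We have $\int_0^{\alpha_0}f^*\le1/2$, and Theorem 1 gives $f^*(\alpha_0)\ge c_0\|f\|_\infty$ with $c_0=1/\cosh\sqrt{\pi\alpha_0}$. Hence
$$\frac12\ge\Big(1+c_0\frac{\alpha_0-\alpha}\alpha\Big)\int_0^\alpha f^* .$$
So $2\int_0^\alpha f^*\le1-d$, for some $d\in(0,1)$ depending only on $\alpha$.

Put $b=f^*(\alpha)$ and $\psi=2(|f|-b)_+-|f|$. Then $|\psi|\le|f|$, and
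$$2b\alpha+\int\psi=2\int_0^\alpha f^*-1\le-d .$$
Apply (5) with $y=d\psi/2$, and use $e^y-1\le y+y^2$ for $|y|\le1$. Since $\int\psi^2\le1$, we obtain
$$0<\int|f|(p-q)\le2b\alpha+\int\psi\,(p+q)\le-d+\frac2dH(p+q)+\frac d2 .$$
Thus $J(\alpha)\ge d^2/4$. $\square$

## 4 Application to Super-Resolution

### 4.1 The Threshold for Random Translations

Put $\ell=2\log M$ and $\Phi(\lambda)=\lambda J(K/\lambda)$. The function $\Phi$ is nondecreasing, vanishes for $\lambda<K/\alpha_0$, and tends to infinity. Define
$$N^*(M,K)=M^2\inf\{\lambda>0:\ \lambda J(K/\lambda)>2\log M\}.$$

**Theorem 2.** *Consider random translations. Fix $\varepsilon\in(0,1)$, and let $K=K(M)$ and $N=N(M)$ be positive integers. The following statements hold with probability tending to 1 as $M\to\infty$.*

1. *If $N\ge(1+\varepsilon)N^*$, then $A$ is $\mathcal T(K,M)$-forgiving for every $L\ge1$. In particular, it forgives any $K$ entire images.*
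2. *If $N\le(1-\varepsilon)N^*$, then $A$ is not $K$-forgiving for any $L\ge1$.*

*Moreover, $N^*$ satisfies (2).*

We first check (2). If $K/\ell\to0$, Proposition 2 gives $\Phi\big(c\pi\ell/\log^2(\ell/K)\big)\sim c\ell$ for each fixed $c>0$. This is the first equivalence. Next, $\Phi(cK/\alpha_0)$ is zero for $c<1$ and is a positive constant times $K$ for $c>1$. If $K/\ell\to\infty$, this gives the second.

The next two subsections prove statements 1 and 2. In both, $\lambda=N/M^2$ and $\alpha=K/\lambda$.

### 4.2 Sufficient Condition for Forgiveness

**Parameters.** Choose $s>1$ with $s^4<1+\varepsilon$. Then $\Phi(\lambda/s^3)\ge\Phi(\lambda/s^4)>\ell$, which forces $s^4\alpha\le\alpha_0$. Writing $j=J(s^3\alpha)$ and $j_0=J(\alpha_0/s)$, we have
$$\alpha\le\alpha_0,\qquad j\ge j_0>0,\qquad\lambda j\ge s^3\ell.\tag{10}$$

We may assume $\alpha\ge1/M$. Otherwise $\lambda>M$, and we increase $K$ to $\lceil\lambda/M\rceil$. This only enlarges $\mathcal T(K,M)$. The new $\alpha$ is at most $2/M$, so (10) still holds for large $M$.

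Since $K\ge1$, (10) gives $\lambda J(1/\lambda)\ge\ell$. By Proposition 2, $\lambda\to\infty$ and $\ell=O(\lambda\log^2\lambda)$.

Take $\eta=\pi(s-1)$, so that $G\subset B_{s\pi}$. Fix $\gamma\in(0,s-1)$ so small that $\gamma\alpha_0\le1$ and
$$\frac{s^{-2}t-2\gamma\alpha_0}{1+\gamma\alpha_0}\ge s^{-5/2}t\qquad\text{for all }t\ge j_0.\tag{11}$$

**Reduction to finitely many events.** Let $Q=[-M/2,M/2)^2$. For $z\in\mathbb Z^2$, let $y_i$ be the unique point of $X_i-z$ in $Q$. The $y_i$ are independent and uniform, and they depend on $z$ only modulo $M$.

Let $\Omega$ be the event that $\sum_i\omega(y_i)\le\lambda^2$ for every $z$. Since $\mathbb E\exp\sum_i\omega(y_i)\le\exp\big(\lambda\int(e^\omega-1)\big)$, we have
$$\mathbb P(\Omega^c)\le\exp(\ell+O(\lambda)-\lambda^2)\to0 .$$

For $g\in G$, let $\mathcal E(z,g)$ be the event that some set $I$ of at most $K$ indices satisfies
$$\sum_{i\in I}|g(y_i)|-\sum_{i\notin I}|g(y_i)|+\gamma K\int_S|g|\ge\tfrac12c_\eta\gamma K.\tag{12}$$

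Suppose that $\Omega$ holds and that, for some $L$, $A$ is not $\mathcal T(K,M)$-forgiving. Apply Proposition 1 with $\beta=\gamma K$. In (6), the clean points outside $z+Q$ can be dropped. The corrupted points outside $z+Q$ contribute at most
$$K\sum_{k\ne0}\ \sup_{Mk+Q}v=o(K).$$
Now replace $g$ by its approximation in $G_\tau$, with $\tau=\lambda^{-3}$. This changes the remaining terms by at most $\tau(\lambda^2+\gamma K)=o(K)$. These errors do not depend on $L$. So, for large $M$, one of the events $\mathcal E(z,g)$ with $g\in G_\tau$ occurs. By Lemma 1, there are at most $\exp(\ell+O(\lambda^{3/4}))$ such events.

**Probability of one event.** Fix $\mathcal E=\mathcal E(z,g)$ with positive probability. On $\mathcal E$, let $I$ be the first set, in some fixed order, that satisfies (12). Conditionally on $\mathcal E$, let $\lambda p$ and $\lambda q$ be the densities on $Q$ of the mean measures of $\sum_{i\in I}\delta_{y_i}$ and $\sum_{i\notin I}\delta_{y_i}$. Outside $Q$, set $p=0$ and $q=1$. Then $\int p\le\alpha$.

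Put $\nu=p+q$. On $Q$, the probability density $\nu/M^2$ is the average of the conditional densities of the $y_i$. Its relative entropy with respect to the uniform law is $H(\nu)/M^2$. The conditional law of $(y_1,\dots,y_N)$ has relative entropy $\log(1/\mathbb P(\mathcal E))$ with respect to the original product law. By superadditivity with respect to a product law, and then by convexity of relative entropy,
$$\log\frac1{\mathbb P(\mathcal E)}\ge N\,\frac{H(\nu)}{M^2}=\lambda H(\nu).\tag{13}$$

Take the conditional expectation of (12) and divide by $\lambda$. With $p'=p+\gamma\alpha\mathbf 1_S$, we obtain
$$\int_{\mathbb R^2}|g|(p'-q)\ge\tfrac12c_\eta\gamma\alpha-\int_{Q^c}v .$$
The right side is positive for large $M$, because $\alpha\ge1/M$ and $v$ decays rapidly. Also $\int p'\le s\alpha$. The dilated triple $(g(\cdot/s),p'(\cdot/s),q(\cdot/s))$ is therefore $s^3\alpha$-admissible, and $s^2H(p'+q)\ge j$.

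For $0\le b\le1$, we have $h(t+b)-h(t)\le b\log(1+t)\le b(h(t)+2)$. Hence
$$H(p'+q)\le(1+\gamma\alpha_0)H(\nu)+2\gamma\alpha_0 .$$
By (11), $H(\nu)\ge s^{-5/2}j$. Then (13) gives $\mathbb P(\mathcal E)\le\exp(-s^{-5/2}\lambda j)$.

**Conclusion.** By (10), the probability of failure for some $L$ is at most
$$\mathbb P(\Omega^c)+\exp\big(O(\lambda^{3/4})-(s^{-5/2}-s^{-3})j_0\lambda\big),$$
which tends to zero. $\square$

### 4.3 Necessary Condition for Forgiveness

Suppose that a test function $f$, a point $z\in\mathbb R^2$, and a set $I$ of at most $K$ points of $X$ lying in one translate of $Q$ satisfy
$$\sum_{x\in I}|f(x-z)|>\sum_{x\in X\setminus I}|f(x-z)|.\tag{14}$$
For any $L$, the function $u=\sum_{k\in\mathbb Z^2}f(\cdot-z+MLk)$ is an HR image, by Poisson summation. Let $T$ consist of the samples represented by $I$. The triangle inequality and (14) give $\|(Au).T\|_1>\|(Au).T^c\|_1$. It therefore suffices to obtain (14) with probability tending to 1.

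If $\lambda<1$, then $A$ has more columns than rows and is not forgiving. We thus assume $\lambda\ge1$. Arguing along subsequences, we may also assume that $\lambda$ is bounded or tends to infinity, and that $\alpha\to\alpha_\infty\in[0,\infty]$. Choose $s>1$ with $s(1-\varepsilon)<1$. Then $\Phi(s\lambda)\le\ell$, that is,
$$\lambda J(\alpha/s)\le\ell/s.\tag{15}$$

**Case 1: $\lambda\to\infty$ and $\alpha_\infty>\alpha_0$.** By Definition 2 and Remark 1, there are a test function $f$ and a bounded set $E$ with $|E|<\alpha_\infty$ and $\int_E|f|>\int_{E^c}|f|$. Take $z=0$ and $I=X\cap E$.

Both $\#I$ and the difference of the two sides of (14) are sums of $N$ independent, uniformly bounded variables whose absolute means sum to $O(\lambda)$. Their variances are thus $O(\lambda)$. Their means are $\lambda|E|$ and a positive constant times $\lambda$, respectively. Chebyshev's inequality gives $\#I\le K$ and (14) with probability tending to 1.

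**A local event.** In the remaining cases, we look for the failure among many locations. Put
$$\theta=s^{-1/3},\qquad\rho=(1-\theta)/2,\qquad W=[-M^\rho/2,M^\rho/2)^2 .$$
Let $\Pi$ be the law of a Poisson process $Y$ of intensity $\lambda$ on $W$. Given $f$, let $F$ be the event that some $I\subset Y$ with $\#I\le K$ satisfies $\sum_I|f|\ge1+\sum_{Y\setminus I}|f|$. We will find a test function $f$, dominated outside $W$ by a fixed rapidly decreasing function, such that for large $M$
$$\Pi(F)\ge e^{-\theta\ell}=M^{-2\theta}.\tag{16}$$
We will also see that $\lambda=O(\ell)$.

**Case 2: $\lambda\to\infty$ and $0<\alpha_\infty\le\alpha_0$.** Choose $\alpha'\in(\alpha_\infty/s,\alpha_\infty)$. Then $J(\alpha')>0$, and (15) gives $\lambda J(\alpha')\le\ell/s$ for large $M$. In particular, $\lambda=O(\ell)$. Fix an $\alpha'$-admissible triple $(f,p,q)$ such that $f$ is a test function and $H(p+q)\le\sqrt s\,J(\alpha')$.

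Let $\Pi'$ be the law of the union of two independent Poisson processes on $W$, of intensities $\lambda p$ and $\lambda q$. Take for $I$ the points of the first process. Then $\#I$ has mean and variance at most $\lambda\alpha'$. The variable $\sum_I|f|-\sum_{Y\setminus I}|f|$ has variance $O(\lambda)$ and mean equivalent to $\lambda\int|f|(p-q)>0$. Hence $\Pi'(F)\to1$.

The relative entropy of $\Pi'$ with respect to $\Pi$ is $\lambda\int_Wh(p+q)\le\ell/\sqrt s$. Restricting both laws to the partition $\{F,F^c\}$ gives
$$\Pi'(F)\log\frac1{\Pi(F)}\le\frac\ell{\sqrt s}+\log2 .$$
This proves (16).

**Case 3: $\lambda$ is bounded, or $\alpha_\infty=0$.** If $\lambda$ is bounded, we prove the stronger statement with $K=1$. In both situations, $\alpha\le1$ for large $M$. Fix $\eta$ with $\pi^2/(\pi-\eta)^2<\sqrt s$, and take $f=f_\alpha$ and $r=r_\alpha$.

For large $M$, we have $\lambda\pi r^2\le\ell/\sqrt s$. This is clear if $\lambda$ is bounded. Otherwise it follows from (15), since Proposition 2 gives
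$$\pi r^2\sim\frac{\pi^2}{(\pi-\eta)^2}J(\alpha/s).$$
In particular, $\lambda=O(\ell)$, and the disc of radius $r$ centered at the origin lies in $W$.

Consider the following three independent events:

- $Y$ has exactly $K$ points in $S$;
- $Y$ has no other point in the disc;
- the sum of $v$ over the points of $Y$ outside the disc is at most $2\lambda\|v\|_1$.

By (9) and $\lambda\ge1$, together they imply $F$. The third has probability at least $1/2$ by Markov's inequality. As $K\le\lambda$,
$$\Pi(F)\ge\frac12\,\frac{\lambda^K}{K!}\,e^{-\lambda\pi r^2}\ge\frac12e^{-\ell/\sqrt s}.$$
This proves (16).

**End of Cases 2 and 3.** For large $M$, the square $[0,M)^2$ contains at least $\frac12M^{1+\theta}$ disjoint translates of $W$. For a Poisson process of intensity $\lambda$ on this square, the corresponding translates of $F$ are independent. By (16), none of them occurs with probability at most $\exp(-\frac12M^{1-\theta})$.

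This process has exactly $N$ points with probability at least $1/(e\sqrt N)$. Conditionally on this, it has the law of $\{t_1,\dots,t_N\}$. Since $N=O(M^2\log M)$, the event $F$ occurs for $X$ in some window $z+W$ with probability tending to 1.

Finally, each HR pixel contains at most $N$ points of $X$. By rapid decay, the points outside $z+W$ contribute $o(1)$ to the right side of (14). So (14) holds, and Theorem 2 is proved. $\square$

### 4.4 Fixed Factors and Rotations

If we give up the exact constant, the same tools apply to every $M$ and to rigid motions. They also allow $K$ outliers in each HR pixel.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $M\ge2$, $L,K\ge1$ and $0<\delta<1$. Set $\Lambda=M^2$ for random translations and $\Lambda=(ML)^2$ for rigid motions. Put*
$$\ell_\delta=\log(\Lambda/\delta),\qquad a=\tfrac12\log\min\big(M,\,2+\ell_\delta/K\big).$$
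*If $N\ge CM^2(K+\ell_\delta/a^2)$, then $A$ is $\mathcal T(K,1)$-forgiving with probability at least $1-\delta$.*

*Proof.* Take $\eta=\pi/2$. The constants $c_i$ and $D_i$ below are absolute and do not depend on $C$. We have $a\ge\frac12\log2$. With $y=\ell_\delta/K$, the hypothesis gives
$$Ke^a\le K\sqrt{2+y}\le D_1K\Big(1+\frac y{\log^2(2+y)}\Big)\le\frac{D_1\lambda}C.\tag{17}$$

Suppose that (3) fails for some $T\in\mathcal T(K,1)$. Take $z$ and $g$ from Proposition 1 with $\beta=K$. Then
$$\sum_{x\in T}|g(x-z)|\le K\sum_{k\in\mathbb Z^2}\min\Big(\|g\|_\infty,\ \sup_{k+S}v\Big).$$
The last series is bounded, and it tends to zero with $\|g\|_\infty$. So (6) implies
$$\|g\|_\infty\ge c_1,\qquad\sum_{x\in X}|g(x-z)|\le D_2K,$$
for some $c_1\in(0,1]$.

Let $\tau=c_1e^{-a}/4$, and let $g'\in G_\tau$ approximate $g$. Then $\|g'\|_\infty\ge c_1/2=2\tau e^a$. By Theorem 1, the set $E=\{|g'|>2\tau\}$ has area at least $a^2/8$. On $E$ we have $|g|>\tau$. For large $C$, (17) therefore yields
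$$\#\big(X\cap(z+E)\big)\le D_2K/\tau\le\lambda|E|/2.\tag{18}$$

Now fix $z$, and fix $g'\in G_\tau$ with $\|g'\|_\infty\ge c_1/2$. Since $e^a\le\sqrt M$, the set $E\subset\{v>2\tau\}$ lies in a disc of radius $D_3M$. Such a disc meets a bounded number of the $ML\mathbb Z^2$-translates of one LR grid, and each translate is $M$-separated. The count in (18) is thus a sum of $N$ independent variables with values in $[0,D_4]$, and its mean is $\lambda|E|$. By Chernoff's bound, (18) has probability at most $e^{-c_2\lambda a^2}$.

By periodicity, only $\Lambda$ values of $z$ need to be considered. Lemma 1 and (17) give $\log\#G_\tau\le c_2\lambda a^2/2$ for large $C$. The failure probability is then at most $\Lambda e^{-c_2\lambda a^2/2}$. Since $\lambda a^2\ge C\ell_\delta$, this is at most $\delta$ for large $C$. $\square$

*Remark 2.* Once $\lambda$ exceeds a large constant times $\ell_\delta$, we may take $K$ proportional to $\lambda$ in Theorem 3. The family $\mathcal T(K,1)$ then allows up to $K(ML)^2$ outliers among $\lambda(ML)^2$ samples. This proportion depends on neither $M$ nor $L$.

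## 5 Conclusion

For random translations and large super-resolution factors, the number of images needed to remove $K$ outliers by $L^1$ minimization is determined to first order by $\lambda J(K/\lambda)=2\log M$. It does not depend on the image size, and $K$ entire images cost no more than $K$ pixels. When $K\ll\log M$, failure below the threshold is produced by outliers isolated in a hole of the sampling set. When $K\gg\log M$, it is produced by the concentration of band-limited functions on sets of area close to $\alpha_0$.

The sharp threshold is asymptotic and does not give numerical values for small $M$. We have no closed form for $\alpha_0$, and for rotations we have proved only a sufficient condition.

## References

1. Traonmilin, Y., Ladjal, S., Almansa, A.: Outlier removal power of the L1-norm super-resolution. In: SSVM 2013 (2013) 198–209
2. Traonmilin, Y., Ladjal, S., Almansa, A.: Robust multi-image processing with optimal sparse regularization. J. Math. Imaging Vis. **51**(3) (2015) 413–429
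3. Farsiu, S., Robinson, M.D., Elad, M., Milanfar, P.: Fast and robust multiframe super resolution. IEEE Trans. Image Process. **13**(10) (2004) 1327–1344
4. Candès, E.J., Tao, T.: Decoding by linear programming. IEEE Trans. Inform. Theory **51**(12) (2005) 4203–4215
5. Cohen, A., Dahmen, W., DeVore, R.: Compressed sensing and best k-term approximation. J. Amer. Math. Soc. **22**(1) (2009)
6. Gröchenig, K., Pötscher, B.M., Rauhut, H.: Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices. arXiv:math/0701781
7. Gröchenig, K., Bass, R.F.: Random sampling of entire functions of exponential type in several variables. arXiv:0706.3818
8. Logan, B.F.: Properties of high-pass signals. PhD thesis, Columbia University (1965)
9. Donoho, D.L., Logan, B.F.: Signal recovery and the large sieve. SIAM J. Appl. Math. **52**(2) (1992) 577–591
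10. Malykhin, Yu.V., Ryutin, K.S.: Concentration of the $L_1$-norm of trigonometric polynomials and entire functions. Sb. Math. **205**(11) (2014) 1620–1649
11. Areshidze, N.: Sharp $L^1$ concentration inequalities for trigonometric polynomials. arXiv:2612.43261
12. Dwork, C., McSherry, F., Talwar, K.: The price of privacy and the limits of LP decoding. In: STOC (2007) 85–94
13. Chen, X., De, A.: Reconstruction under outliers for Fourier-sparse functions. arXiv:1907.04274
14. Tikhonov, S., Yuditskii, P.: Sharp Remez inequality. Constr. Approx. **52** (2020); arXiv:1809.09726
15. Korotyaev, E., Kargaev, P.: Estimates for periodic Zakharov–Shabat operators. arXiv:0803.2200
16. Csiszár, I.: Sanov property, generalized I-projection and a conditional limit theorem. Ann. Probab. **12**(3) (1984) 768–793
17. Erdős, P., Rényi, A.: On a new law of large numbers. J. Analyse Math. **23** (1970) 103–111
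18. Hörmander, L., Bernhardsson, B.: An extension of Bohr's inequality. In: Boundary Value Problems for Partial Differential Equations and Applications (1993). See also Bondarenko, A., Ortega-Cerdà, J., Radchenko, D., Seip, K., arXiv:2504.05205
19. Nursultanov, E., Tikhonov, S.: A sharp Remez inequality for trigonometric polynomials. Constr. Approx. **38** (2013) 101–132
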